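# THE WORST-CASE ORDER OF HOEFFDING TERMS OVER THE BESOV SCALE UNDER POLYNOMIAL STRONG MIXING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sancetta bounded the $k$th Hoeffding term of a U-process of order $m$ by $n^{-k/2}$, for square integrable kernels in $B_p^{s,\infty}$ with $s>m/p$ and $p\le 2$, and strong mixing coefficients $O(j^{-m})$. We remove the restriction $p\le2$. For each such kernel and each $k\ge2$, the $k$th term is $o(n^{-\lceil k/2\rceil/2})$ in probability as soon as the coefficients are $O(1/j)$. Examples with small $s$ and large $p$ show that no larger exponent is valid on the whole scale, at any polynomial mixing rate. Consequently, reduction to the first nonvanishing term is guaranteed on this scale when that term has order one or two, and can fail when its order is between three and $m-1$. The upper bound is uniform over classes satisfying envelope and entropy conditions.

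**2020 AMS Mathematics Subject Classification:** Primary: 62E20; Secondary: 60E15, 60G10.

**Key words and phrases:** Besov space, Hoeffding decomposition, lower bound, strong mixing, U-process.

## 1. INTRODUCTION

This paper shows how large the higher order terms of a U-statistic can be when the observations are strongly mixing and the kernel has little smoothness. For independent data and a bounded kernel, the $k$th term of Hoeffding's decomposition is of order at most $n^{-k/2}$. This remains true under $\beta$ mixing with $\sum_j j^{k-1}\beta_j<\infty$ (Arcones [1], Giraudo [9], Proposition 5.2). For U-processes in these two settings, see Arcones and Giné [2] and Arcones and Yu [3].

Sancetta [16] obtained the rate $n^{-k/2}$ under strong mixing for kernels in $B_p^{s,\infty}(\mathbb R^m)\cap L_2(\mathbb R^m)$, with $s>m/p$ and $p\le2$. The condition $s>m/p$ makes the kernel continuous, while $p\le 2$ then forces more than $m/2$ derivatives. We ask what remains of the result when $p$ is unrestricted.

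The best exponents valid on the whole scale, at any given rate $\alpha_j=O(j^{-a})$ with $a\ge1$, turn out to be
$$\tfrac12,\ 1,\ 1,\ \tfrac32,\ \tfrac32,\ldots\qquad\text{for } k=2,3,4,5,6,\ldots$$
in place of $1,\frac32,2,\frac52,3,\ldots$ Each pair of arguments can lose a factor $\sqrt n$, and nothing worse can happen. In particular, three arguments can lose no more than two. Hence the terms of order three and above are always $o_{\mathbb P}(1/n)$, although the fourth term can dominate the third.

Besides [16], the closest work under strong mixing is that of Dehling and Wendler [7], for order two, and of Fischer, Fried and Wendler [8], for any order. Their bounds are designed to isolate the linear term, under mixing rates tied to continuity and moment conditions. Shen, Han and Witten [17] recover the order $n^{-k/2}$ for geometric mixing and kernels with a suitably integrable Fourier transform. Dedecker et al. [5] give entropy conditions for empirical processes, also at geometric rates. We know of no published matching upper and lower bounds for the terms of order $k\ge3$ of a kernel of low smoothness.

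Section 2 gives the definitions, the results and an application. Section 3 contains the proofs.

## 2. BOUNDS FOR HOEFFDING TERMS UNDER STRONG MIXING

We write $|\cdot|$ and $|\cdot|_1$ for the Euclidean and $\ell_1$ norms, $\|\cdot\|_\infty$ for the uniform norm and $\|\cdot\|_{q,\mathbb P}$ for the norm of $L_q(\mathbb P)$. The symbol $\lesssim$ hides constants that depend only on fixed parameters, and never on the sample size. Put $[N]:=\{1,\ldots,N\}$ and
$$\gamma_k:=\tfrac12\lceil k/2\rceil,\qquad \iota_k:=k-2\lfloor k/2\rfloor\in\{0,1\}.$$

**2.1. Notation for U-processes.** Let $(X_i)_{i\in\mathbb Z}$ be a strictly stationary real sequence with marginal law $\mathbf P$. For a bounded symmetric $f:\mathbb R^m\to\mathbb R$, let $\mathcal U_n^{(m)}(f)$ be the average of $f(X_{i_1},\ldots,X_{i_m})$ over distinct indices in $[n]$. Define
$$\pi_{k,m}f(x_1,\ldots,x_k):=(\delta_{x_1}-\mathbf P)\cdots(\delta_{x_k}-\mathbf P)\mathbf P^{m-k}f,\qquad D_{n,k}(f):=\mathcal U_n^{(k)}(\pi_{k,m}f).$$
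Hoeffding's decomposition reads
$$\mathcal U_n^{(m)}(f)=\mathbf P^mf+\sum_{k=1}^m\binom mkD_{n,k}(f).\tag{2.1}$$
A symmetric kernel is *canonical* if its $\mathbf P$-integral in any one argument vanishes.

**2.2. Kernels in Besov spaces.** Let $s>0$ and $p\in[1,\infty]$, and let $\triangle_u^\rho$ be the difference of order $\rho=\lfloor s\rfloor+1$ with step $u\in\mathbb R^m$. The norm of $B_p^{s,\infty}(\mathbb R^m)$ is
$$\|f\|_{L_p}+\sup_{u\ne0}|u|^{-s}\|\triangle_u^\rho f\|_{L_p}.$$
If $s>m/p$, this space embeds continuously into the bounded Hölder functions of any positive exponent $s'<\min(1,s-m/p)$ (Triebel [18], Theorem 2.7.1). We always use the continuous version of a kernel.

CONDITION 2.1. *The class $\mathfrak F$ consists of symmetric functions and is bounded in $B_p^{s,\infty}(\mathbb R^m)$ for some $p\in[1,\infty]$ and $s>m/p$. Its envelope $\sup_{f\in\mathfrak F}|f|$ belongs to $L_2(\mathbb R^m)$. For some $r>0$, its covering numbers satisfy $\log \mathcal N(\delta,\mathfrak F,\|\cdot\|_\infty)\lesssim\delta^{-r}$ for $0<\delta\le1$.*

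A single symmetric kernel in $B_p^{s,\infty}\cap L_2$ with $s>m/p$ satisfies the condition for every $r>0$.

**2.3. Dependence condition.** For $\sigma$-algebras $\mathcal A$ and $\mathcal B$, let
$$\alpha(\mathcal A,\mathcal B):=\sup_{A\in\mathcal A,\,B\in\mathcal B}|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|.$$
The strong mixing coefficients are $\alpha_j:=\alpha(\sigma(X_i,i\le0),\sigma(X_i,i\ge j))$. We use two known facts about them.

First, the coefficient of a countable family of independent sequences, observed jointly, is at most the sum of their coefficients (Bradley [4], Theorem 6.2).

Second, if $F$ is an $\mathcal A$-measurable vector in $\mathbb R^N$ with $|F|\le b$, then for every $N$,
$$\mathbb E\big|\mathbb E[F\mid\mathcal B]-\mathbb EF\big|\le10\,b\,\alpha(\mathcal A,\mathcal B).\tag{2.2}$$
This is the Hilbert space covariance inequality (Dehling and Philipp [6]). It also follows from the scalar inequality and Grothendieck's theorem.

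**2.4. Statement of the results.** We begin with the lower bound.

THEOREM 2.1. *Let $2\le k\le m$, $a>1$ and $0<s<\lfloor k/2\rfloor/(8a+8)$. There are a strictly stationary sequence with uniform marginal on $[0,1]$ and $\sup_jj^a\alpha_j<\infty$, a symmetric compactly supported kernel $f$ lying in $B_p^{s,\infty}(\mathbb R^m)$ for every $p\in[1,\infty]$, and integers $n_l\to\infty$, such that*
$$n_l^{\gamma}\,|D_{n_l,k}(f)|\to\infty\quad\text{in probability, for every }\gamma>\gamma_k+(4a+4)s.$$
*Moreover, $\pi_{j,m}f=0$ on $[0,1]^j$ for $j\ne k$.*

As $s\to0$, the exponent tends to $\gamma_k$. No example can go further.

THEOREM 2.2. *Suppose that $\sup_jj\alpha_j<\infty$ and that $\mathfrak F$ satisfies Condition 2.1. Then, for $2\le k\le m$ and every $\varepsilon>0$,*
$$\sup_{f\in\mathfrak F}|D_{n,k}(f)|=o_{\mathbb P}(n^{-\gamma_k})+O_{\mathbb P}(n^{-1/r+\varepsilon}).$$
*In particular, $D_{n,k}(f)=o_{\mathbb P}(n^{-\gamma_k})$ for every symmetric $f\in B_p^{s,\infty}(\mathbb R^m)\cap L_2(\mathbb R^m)$ with $p\in[1,\infty]$ and $s>m/p$.*

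REMARK 2.1. Take $a=m$ and $p>m/s$ in Theorem 2.1. All the hypotheses of Theorem 2.1 in [16] then hold, except $p\le2$. Since $\gamma_k+(4a+4)s<k/2$, its rate $n^{-k/2}$ fails, even for one kernel and in probability.

REMARK 2.2. The exponent $\gamma_k$ is optimal for the scale as a whole. We do not determine the optimal exponent for fixed $s$, $p$ and $a$. Theorem 2.2 needs no assumption on $\mathbf P$, but it is a bound in probability, whereas [16] works in $L_2(\mathbb P)$.

**2.5. Application: reduction to the first nonvanishing term.** The *rank* of $f$ is the least $c\ge1$ such that $\pi_{c,m}f$ does not vanish identically on the support of $\mathbf P^c$. For a kernel of rank at least $c$, the reduction asks that
$$R_{n,c}(f):=\mathcal U_n^{(m)}(f)-\mathbf P^mf-\binom mcD_{n,c}(f)$$
be $o_{\mathbb P}(n^{-c/2})$. Now $\gamma_{c+1}\ge c/2$ exactly when $c\le2$. In these two cases the reduction follows from (2.1) and Theorem 2.2.

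For the other cases, fix a smooth compactly supported $\zeta$ equal to one on $[0,1]$. Given a kernel $g$ of order $k$ that is canonical for the uniform law, put
$$\mathcal Lg(x_1,\ldots,x_m):=\sum_{I\subset[m],\,|I|=k}g(x_I)\prod_{i\notin I}\zeta(x_i).\tag{2.3}$$
On the unit cube, $\pi_{k,m}\mathcal Lg=g$ and the other projections vanish.

If $3\le c<m$, apply Theorem 2.1 with $k=c+1$ and $s$ so small that $\gamma_{c+1}+(4a+4)s<c/2$. Add $\mathcal L(\phi^{\otimes c})$ to the resulting kernel, where $\phi\neq0$ is smooth, is supported in $(0,1)$ and has integral zero. The sum has rank $c$. Its $c$th term is $O_{\mathbb P}(n^{-c/2})$, by Chebyshev's inequality for the sample mean of $\phi$ and Lemma 3.1 below. We obtain the following.

COROLLARY 2.1. (i) *Let $c\in\{1,2\}$ and $c\le m$. Assume the conditions of Theorem 2.2 with $r<2/c$, and let every $f\in\mathfrak F$ have rank at least $c$. Then $n^{c/2}\sup_{f\in\mathfrak F}|R_{n,c}(f)|\to0$ in probability.*

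(ii) *Let $3\le c<m$ and $a>1$. There are a strictly stationary sequence with $\sup_jj^a\alpha_j<\infty$ and a compactly supported symmetric Hölder kernel $f$ of rank $c$ such that $n^{c/2}D_{n,c}(f)$ is bounded in probability, while $n^{c/2}|R_{n,c}(f)|\to\infty$ in probability along a subsequence.*

## 3. PROOFS

We prove the upper bound first. On a partition of polynomial size, the empirical process is subgaussian outside one small event, up to a factor $n^\varepsilon$ (Lemmata 3.2–3.4). A bounded multilinear form in such vectors loses one $\ell_1$ norm for each pair of arguments (Lemma 3.5). The lower bound then comes from a sequence in which each pair does lose that much (Lemma 3.7).

Let $\mathbf P_n$ be the empirical measure and $\Delta_n:=\mathbf P_n-\mathbf P$. For a symmetric kernel of order $m$, set
$$\|f\|_{n,j}:=\sup_{y\in\mathbb R^{m-j}}|\Delta_n^jf(\cdot,y)|,\qquad\|f\|_{n,0}:=\|f\|_\infty.$$

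LEMMA 3.1. *For $k\le m\le n$ and bounded symmetric $f$,*
$$\Big|\frac{n!}{(n-k)!\,n^k}D_{n,k}(f)-\Delta_n^k\mathbf P^{m-k}f\Big|\lesssim\sum_{j=0}^{k-2}n^{-(k-j)/2}\|f\|_{n,j}.$$
*In particular, $|D_{n,k}(f)|\lesssim\sum_{j=0}^kn^{-(k-j)/2}\|f\|_{n,j}$.*

*Proof of Lemma 3.1.* By inclusion–exclusion, a sum over distinct indices is a fixed linear combination, over the partitions of $[k]$, of sums over indices that are constant on each block. The partition into singletons has coefficient one and gives $n^k\Delta_n^k\mathbf P^{m-k}f$.

Any other partition has $j\le k-2$ singletons and at most $(k-j)/2$ further blocks. Summing first over the singletons bounds its sum by $2^kn^{j+(k-j)/2}\|f\|_{n,j}$. ∎

Below, $H$ is Shannon entropy and $I$ is mutual information. The next lemma adapts an idea of Hardt and Rothblum [10]: a prediction is corrected only when it is wrong, and every correction uses up information.

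LEMMA 3.2. *Let $C$ take finitely many values. Let $F_1,\ldots,F_M$, $M\ge2$, be functions of $C$ with $|F_i|\le\eta$, where $\eta^2H(C)\le1$. Let $\mathcal H_1\subset\cdots\subset\mathcal H_M$ be $\sigma$-algebras and $0<\delta\le1$. There are $\mathcal H_i$-measurable variables $\hat F_i$, taking finitely many values, with*
$$|\hat F_i-\mathbb E[F_i\mid\mathcal H_i]|\le\delta,\qquad H(\hat F_1,\ldots,\hat F_M)\lesssim\delta^{-2}\log M.$$

*Proof of Lemma 3.2.* Define recursively $G_i:=\mathbb E[F_i\mid Z_{<i}]$, and let $Z_i$ be $(\mathbb E[F_i\mid\mathcal H_i]-G_i)/\delta$ rounded to an integer towards zero. Then $\hat F_i:=G_i+\delta Z_i$ has the required accuracy and measurability.

Since $Z_{\le i}$ is $\mathcal H_i$-measurable, $|\mathbb E[F_i\mid Z_{\le i}]-G_i|\ge\delta|Z_i|$. Pinsker's inequality gives
$$\delta^2\mathbb EZ_i^2\le2\eta^2I(C;Z_i\mid Z_{<i}).$$
By the chain rule, $\sum_i\mathbb E|Z_i|\le\sum_i\mathbb EZ_i^2\le2\delta^{-2}$. Comparison with the law on $\mathbb Z$ proportional to $M^{-|z|}$ yields
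$$H(Z_i)\le\mathbb E|Z_i|\log M+\log\frac{M+1}{M-1}.$$
Sum over $i$, and note that $(\hat F_i)_i$ is a function of $(Z_i)_i$. ∎

In the next proof we condition a data-dependent function alternately on the future and on the past. The error is bounded by mutual information, as in Russo and Zou [15]. The lag is matched to a tail probability, as in the quantile method of Rio [14].

LEMMA 3.3. *Suppose that $\alpha_j\le A/j$ with $A\ge1$. Fix a partition of $\mathbb R$ into $N\ge3$ Borel sets, and regard measures as vectors in $\mathbb R^N$. For every $\varepsilon>0$ and every finite $\mathcal G\subset[-1,1]^N$,*
$$\mathbb E\max_{g\in\mathcal G}\langle g,\sqrt n\,\Delta_n\rangle\le C(A,\varepsilon)(nN)^\varepsilon\sqrt{1+\log|\mathcal G|}.$$

*Proof of Lemma 3.3.* Put $M:=nN$ and $\xi_t:=\delta_{X_t}-\mathbf P$, so that $|\xi_t|\le|\xi_t|_1\le2$. An *array* is a family $f=(f_t)_{t\in[n]}$ of bounded random vectors in $\mathbb R^N$. Define
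$$\Gamma(f):=\sum_t\mathbb E\langle f_t,\xi_t\rangle,\qquad S(f):=\sum_t\mathbb E|f_t|.$$
Call $f$ *simple* if it takes finitely many values and its entries are bounded by some $\eta\le1$ with $\eta^2H(f)\le1$.

Let $\mathcal B_t:=\sigma(X_t,\ldots,X_n)$, which is trivial for $t>n$. Call $f$ *right adapted* if each $f_t$ is $\mathcal B_t$-measurable, and *left adapted* if each $f_t$ is $\sigma(X_1,\ldots,X_t)$-measurable. Let $G(x)$ be the supremum of $\Gamma(f)$ over simple arrays, left or right adapted, with $S(f)\le x$. Then $G$ is nondecreasing and $0\le G(x)\le2x$.

*Conditioning.* Let $f$ be any simple array and $d\ge1$ an integer. Take events $B_t\in\sigma(f)$ of probability at most $q$, and put
$$g_t:=f_t1_{B_t},\qquad v_t:=\mathbb E[g_t\mid\mathcal B_{t+d}]-\mathbb Eg_t.$$
Let $p_t$ be the conditional law of $f$ given $\mathcal B_t$, and let $I_t:=H(f\mid\mathcal B_{t+d})-H(f\mid\mathcal B_t)$. Telescoping gives $\sum_tI_t\le dH(f)$.

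Identify $B_t$ with a set of values of $f$. The Cauchy–Schwarz inequality and the bound of squared Hellinger distance by relative entropy give
$$\mathbb E\sum_{y\in B_t}|p_t(y)-p_{t+d}(y)|\le\Big(4q\,\mathbb E\sum_y\big(\sqrt{p_t(y)}-\sqrt{p_{t+d}(y)}\big)^2\Big)^{1/2}\le2\sqrt{qI_t}.$$
As $\xi_t$ is centred and $\mathcal B_t$-measurable,
$$\Gamma(g)-\Gamma(v)=\sum_t\mathbb E\big\langle\mathbb E[g_t\mid\mathcal B_t]-\mathbb E[g_t\mid\mathcal B_{t+d}],\xi_t\big\rangle\le4\eta\sum_t\sqrt{qI_t}\le4\sqrt{ndq}.\tag{3.1}$$

*Chaining.* For $j\ge1$, apply Lemma 3.2 with $C=f$ and $\delta=2^{-j}$ to the $M$ entries of $g$. List them by decreasing $t$, and use $\mathcal B_{t+d}$ for those of $g_t$. Subtract $\mathbb Eg_t$ from the approximations, and move each entry towards zero by $2^{-j}$, stopping at zero.

This gives a right adapted array $w^{(j)}$ of entropy $\lesssim4^j\log M$. Each entry lies between zero and the corresponding entry of $v$, and within $2^{1-j}$ of the latter. The array $w^{(0)}:=0$ has the same properties.

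The entries of $w^{(j)}-w^{(j-1)}$ are therefore bounded in modulus both by $2^{2-j}$ and by those of $v$. After division by a large constant times $\sqrt{\log M}$, this difference is simple and right adapted, and its value of $S$ is at most $S(v)$. Stop at the first $J$ with $2^J\ge\sqrt n$. Then $\Gamma(v-w^{(J)})\le4\sqrt n$, and (3.1) gives
$$\Gamma(g)\lesssim\sqrt{ndq}+\sqrt n+(\log M)^{3/2}G(S(v)).\tag{3.2}$$

*Contraction.* Now let $f$ be simple and left adapted, and put $\mu_t:=\mathbb E|f_t|$. Let $\ell$ run through $1,2,4,\ldots$, up to the first power of two that is at least $n$. Partition the sample space into the events
$$B_{t,\ell}:=\{\ell\mu_t<|f_t|\le2\ell\mu_t\},$$
omitting the lower restriction for the first $\ell$ and the upper restriction for the last. By Markov's inequality, $\mathbb P(B_{t,\ell})\le1/\ell$.

Let $\lambda:=\lceil20AM^\varepsilon\rceil$. For each $\ell$, use (3.2) with $q=1/\ell$ and $d=\lambda\ell$. For the last $\ell$ we have $v=0$. For the others, (2.2) gives
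$$\mathbb E|v_t|\le10\cdot2\ell\mu_t\cdot\frac{A}{\lambda\ell}\le M^{-\varepsilon}\mu_t.$$
Sum over $\ell$, and treat right adapted arrays by reversing time. We get
$$G(x)\lesssim\sqrt{\lambda n}\log M+(\log M)^3G(M^{-\varepsilon}x).$$
Iterating $\lceil1/\varepsilon\rceil$ times and using $G(2)\le4$ gives $G(2M)\lesssim(\log M)^{C(\varepsilon)}M^{\varepsilon/2}\sqrt n$.

Finally, let $g^*$ attain the maximum in the statement. The array $f_t:=g^*/\sqrt{1+\log|\mathcal G|}$ is simple. Apply (3.2) to it with $d=q=1$ and $B_t$ the whole space. Since $S(v)\le2M$, the lemma follows. ∎

Call a random vector $z\in\mathbb R^N$ *subgaussian* if
$$\|\langle g,z\rangle\|_{q,\mathbb P}\le\sqrt q\qquad\text{for all }q\ge1\text{ and }g\in[-1,1]^N.$$
This property is preserved by conditional expectation and by multiplication by an indicator.

LEMMA 3.4. *Suppose that $\sup_jj\alpha_j<\infty$, and fix $b,\varepsilon>0$. For each $n$, fix a partition of $\mathbb R$ into $N$ Borel sets, where $3\le N\le n^b$. There are events $\Omega_n$ with $\mathbb P(\Omega_n)\to1$ such that $n^{1/2-\varepsilon}\Delta_n1_{\Omega_n}$ is subgaussian for large $n$.*

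*Proof of Lemma 3.4.* Put $K:=n^{\varepsilon/2}$. For $h=1,2,4,\ldots$ and $g\in[-1,1]^N$, let
$$E(g,h):=\{|\langle g,\sqrt n\Delta_n\rangle|>K\sqrt h\}.$$
These events are empty when $h\ge4n$. For each $h$, remove events $E(g,h)$ one after another, as long as some $g$ would remove new probability greater than $e^{-h}$. This stops after at most $e^h$ steps.

Apply Lemma 3.3, with a sufficiently small exponent, to the chosen vectors and their negatives. By Markov's inequality, the probability removed for each $h$ is $\lesssim n^{-\varepsilon/4}$.

Let $\Omega_n$ be what remains after all $O(\log n)$ values of $h$. Then $\mathbb P(\Omega_n)\to1$, and $\mathbb P(\Omega_n\cap E(g,h))\le e^{-h}$ for every $g$ and every dyadic $h$. Integrating these tails gives $\|\langle g,\sqrt n\Delta_n\rangle1_{\Omega_n}\|_{q,\mathbb P}\lesssim K\sqrt q$, uniformly in $g$ and $q$. ∎

The next lemma produces the exponents $\gamma_k$. Its proof combines Maurey's sampling method (Pisier [12]) with conditioning on a small sample, a device related to the correlation rounding of Raghavendra and Tan [13]. For a function $\kappa$ on $[N]^m$, write $\kappa(z_1,\ldots,z_k,\cdot)$ for the function obtained by summing the first $k$ arguments against $z_1,\ldots,z_k\in\mathbb R^N$.

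LEMMA 3.5. *Let $N\ge3$, $L:=\log N$ and $h\ge L$. Let $\mathcal K$ be a set of at most $e^h$ symmetric functions $[N]^m\to[-1,1]$. If $z_1,\ldots,z_k$, $k\le m$, are subgaussian, arbitrarily dependent, and satisfy $|z_i|_1\le R$, then*
$$\mathbb E\max_{\kappa\in\mathcal K}\|\kappa(z_1,\ldots,z_k,\cdot)\|_\infty\le C(m)\,h^{\iota_k/2}(h+RL^m)^{\lfloor k/2\rfloor}.$$

*Proof of Lemma 3.5.* Let $T_k(R)$ be the supremum of the left-hand side over all such vectors, on all probability spaces. It is nondecreasing in $R$, and $T_k(R)\le R^k$. We compare $T_k(R)$ with $T_k(R/2)$. Put
$$q:=\frac{R^2}{4e^4},\qquad w:=\Big\lfloor\frac q{2m^2\log(2N+1)}\Big\rfloor.$$
Assume $R\ge R_0:=c_0\sqrt h$, with $c_0=c_0(m)$ large. Then $w\ge1$, $R/\sqrt w\lesssim\sqrt L$ and $\log2+h+mL\le q/2$.

*Sampling.* Let $e_x$, $x\in[N]$, be the coordinate vectors. A *sketch* $\tilde z$ of $z$ is the average of $w$ conditionally independent vectors. Each equals $R\,\mathrm{sign}(z(x))e_x$ with probability $|z(x)|/R$, and zero with the remaining probability. A sketch has conditional mean $z$ and takes at most $e^{q/(2m^2)}$ values.

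For a fixed function $\phi$ of at most $m$ arguments in $[N]$, Hoeffding's inequality gives, conditionally on $z$,
$$\mathbb E\|\phi(\tilde z-z,\cdot)\|_\infty\le R\sqrt{2\log(2N^m)/w}\,\|\phi\|_\infty\lesssim L\|\phi\|_\infty.\tag{3.3}$$

Write the maximum in the statement as $\epsilon\kappa^*(z_1,\ldots,z_k,y^*)$, where $\epsilon=\pm1$ and $C_0:=(\epsilon,\kappa^*,y^*)$ is a function of $(z_1,\ldots,z_k)$. At step $i=1,\ldots,k$, draw new sketches $\tilde z_{i+1},\ldots,\tilde z_k$ and append them to $C_{i-1}$ to form $C_i$. All sketches are conditionally independent given $(z_1,\ldots,z_k)$. Each $C_i$ takes at most $e^q$ values. Set
$$\bar z_i:=\mathbb E[z_i\mid C_i].$$
These vectors are subgaussian and satisfy $|\bar z_i|_1\le R$.

*Replacement.* With the sketches of step $i$, the vector $\epsilon\kappa^*(\bar z_{<i},\cdot,\tilde z_{>i},y^*)$ is a function of $C_i$. Its inner product with $z_i-\bar z_i$ therefore has mean zero. By symmetry of the kernel,
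$$\big|\mathbb E\,\epsilon\kappa^*(\bar z_{<i},z_i-\bar z_i,z_{>i},y^*)\big|\le2R\,\mathbb E\big\|\kappa^*(\bar z_{<i},\tilde z_{>i},\cdot)-\kappa^*(\bar z_{<i},z_{>i},\cdot)\big\|_\infty.$$

Substitute $\tilde z_j=z_j+(\tilde z_j-z_j)$ and expand. Every surviving term has $u\ge1$ sampling errors and $k-1-u$ other vectors, which are subgaussian and have $\ell_1$ norm at most $R$. Condition on $(z_1,\ldots,z_k,C_{i-1})$ and apply (3.3) to each error in turn. The expected uniform norm of the term is then $\lesssim L^uT_{k-1-u}(R)$. Summing over $i$ gives
$$\mathbb E\,\epsilon\kappa^*(z_1,\ldots,z_k,y^*)\le\mathbb E\,\epsilon\kappa^*(\bar z_1,\ldots,\bar z_k,y^*)+CRL^m\sum_{j\le k-2}T_j(R).\tag{3.4}$$

*Halving the radius.* We have $|\bar z_i|_1=\mathbb E[\langle\mathrm{sign}\,\bar z_i,z_i\rangle\mid C_i]$, and the vector $\mathrm{sign}\,\bar z_i$ takes at most $e^q$ values. Summing $q$th moments over these values gives
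$$\big\||\bar z_i|_1\big\|_{q,\mathbb P}\le e\sqrt q=\frac R{2e}.$$
Thus $\mathbb P(|\bar z_i|_1>R/2)\le e^{-q}$. Replace $\bar z_i$ by zero on this event. From (3.4),
$$T_k(R)\le T_k(R/2)+kR^ke^{-R^2/(4e^4)}+CRL^m\sum_{j\le k-2}T_j(R).$$
Iterate until the radius falls below $R_0$. The exponential terms have a bounded sum, so for all $R>0$,
$$T_k(R)\lesssim h^{k/2}+RL^m\sum_{j\le k-2}T_j(R).$$
The expression $h^{\iota_k/2}(h+RL^m)^{\lfloor k/2\rfloor}$ is nondecreasing in $k$, and the result follows by induction. ∎

A *step kernel* for a partition of $\mathbb R$ is a symmetric function that is constant on products of cells.

LEMMA 3.6. *Under the assumptions of Lemma 3.4, there are events $\Omega_n$ with $\mathbb P(\Omega_n)\to1$ and the following property. For $1\le k\le m$, $h\ge1$ and any set $\mathcal K$ of at most $e^h$ step kernels bounded by one,*
$$\mathbb E\,1_{\Omega_n}\max_{\kappa\in\mathcal K}\big(\|\kappa\|_{n,k}+|D_{n,k}(\kappa)|\big)\lesssim n^\varepsilon\big\{(h/n)^{k/2}+h^{\iota_k/2}n^{-\gamma_k}\big\}.$$

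*Proof of Lemma 3.6.* Use Lemma 3.4 with $\varepsilon/(2m)$. Then use Lemma 3.5 with $R=2\sqrt n$ and with $h+\log N$ in place of $h$. For $0\le j\le m$, this gives
$$\mathbb E\,1_{\Omega_n}\max_\kappa\|\kappa\|_{n,j}\lesssim n^{\varepsilon-j/2}h^{\iota_j/2}(h+\sqrt n)^{\lfloor j/2\rfloor}.$$
Apply Lemma 3.1, and note that $k/2-\lfloor k/2\rfloor/2=\gamma_k$. ∎

*Proof of Theorem 2.2.* The members of $\mathfrak F$ and their envelope $F$ are uniformly bounded and uniformly Hölder of some exponent $s'>0$. Given $\delta\in(0,1]$, take a grid of mesh $\tau$, a small constant times $\delta^{1/s'}$, so that they all oscillate by at most $\delta/2$ on each grid cube.

Call a cube *active* if $F>\delta$ somewhere on it. There are at most $4\|F\|_{L_2}^2\delta^{-2}\tau^{-m}$ active cubes. Partition $\mathbb R$ into the grid intervals that occur as sides of active cubes, and one remaining set. There are $\lesssim\delta^{-b}$ cells, for a fixed $b>0$.

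On each product of these intervals, let $\Pi_\delta f$ be the value of $f$ at the centre, and let $\Pi_\delta f=0$ elsewhere. Then $\Pi_\delta$ is a linear contraction for $\|\cdot\|_\infty$. For $f\in\mathfrak F$, the function $\Pi_\delta f$ is a step kernel and $\|f-\Pi_\delta f\|_\infty\le\delta$.

Fix $\eta\in(0,1)$ with $kb\eta<1/2$, and write
$$f=\Pi_{n^{-\eta}}f+(\Pi_{n^{-m}}f-\Pi_{n^{-\eta}}f)+(f-\Pi_{n^{-m}}f)=:\mathrm I+\mathrm{II}+\mathrm{III}.$$
The contribution of III to $D_{n,k}$ is $O(n^{-m})$, uniformly in $f$.

*Control over I.* For each cell $B$, the variance of $\Delta_n(B)$ is $\lesssim n^{-1}\log n$. Hence $|\Delta_n|_1=O_{\mathbb P}(n^{b\eta-1/2}\log n)$ on the coarse partition. Since $\|\mathrm I\|_{n,j}\lesssim|\Delta_n|_1^j$, Lemma 3.1 bounds the contribution uniformly by $O_{\mathbb P}(n^{kb\eta-k/2}\log^kn)$. This is $o_{\mathbb P}(n^{-\gamma_k})$, because $k/2\ge\gamma_k+1/2$.

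*Control over II.* These are step kernels for the common refinement of the two partitions, which has polynomial size. They are bounded by $2n^{-\eta}$, and their entropy at scale $\delta$ is $\lesssim\delta^{-r}$.

Chain through nets of radii $\delta_i:=2^{1-i}n^{-\eta}$, starting from $\{0\}$ and stopping at the first $J$ with $\delta_J\le n^{-1/r}$. At level $i\geq1$ there are at most $\exp(C\delta_i^{-r})$ links, each bounded by $3\delta_i$. For any $\varepsilon'>0$, Lemma 3.6 gives
$$\mathbb E\,1_{\Omega_n}\sup_f|D_{n,k}(\mathrm{II})|\lesssim n^{-1/r}+n^{\varepsilon'}\sum_{i=1}^J\big(\delta_i^{1-rk/2}n^{-k/2}+\delta_i^{1-r\iota_k/2}n^{-\gamma_k}\big).$$
Here $J\lesssim\log n$ and $n^{-1/r}/2\le\delta_i\le n^{-\eta}$.

The first summand is $\lesssim n^{-k/2}+n^{-1/r}$. If $k$ is even or $r\le1$, the second is at most $n^{-\gamma_k-\eta/2}$. Otherwise $\gamma_k\ge1$ and $r>1$, and the second is
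$$\lesssim n^{-1}\max(1,n^{1/2-1/r})\le n^{-1/r}.$$
Choose $\varepsilon'<\min(\varepsilon,\eta/2)$ and apply Markov's inequality. ∎

We turn to the example, which is first built for one sample size $n$. Let $d$ be the least integer with $2^d\ge n^{2a+2}$, and let $\mu$ be the uniform law on $\mathbb S:=\{0,1\}^d\times\{-1,1\}$. For $u=(A,\sigma)$ and $v=(B,\tau)$ in $\mathbb S$, put $\chi(u,v):=\sigma\tau(-1)^{A\cdot B}$. Then
$$\int\chi(u,v)\,d\mu(v)=0,\qquad\int\chi(u,v)\chi(u',v)\,d\mu(v)=\sigma\sigma'1_{\{A=A'\}}.\tag{3.5}$$
Let $u_t=(A_t,\sigma_t)$, $t\in\mathbb Z$, be independent with law $\mu$. Define
$$\theta:=\frac1{\sqrt n\log n},\qquad w_t(v):=\theta\sum_{i=t-n}^{t-1}\chi(u_i,v).$$
Let $\operatorname{cl}$ denote truncation to $[-1,1]$. Given all the $u_i$, let the $v_t$ be independent with $\mu$-densities $1+\operatorname{cl}(w_t)$. These are densities because $w_t$ is odd in $\tau$.

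The sequence $W_t:=(u_t,v_t)$ is strictly stationary. Its marginal is uniform on $\mathbb S^2$, because $w_t(v)$ is symmetrically distributed and independent of $u_t$.

Each $v_t$ leans slightly towards each of the preceding $n$ variables $u_i$. A second moment calculation, of the kind used in the leftover hash lemma [11], shows that strong mixing barely detects this.

LEMMA 3.7. *The coefficients of $(W_t)$ satisfy $\alpha_1\le C(a)n^{-a}$ and $\alpha_j=0$ for $j>n$. Furthermore, let $\omega_1,\ldots,\omega_n\in[0,1]$ be random weights, jointly independent of $(W_t)$, with $\mathbb P(\sum_t\omega_t\ge cn)\to1$ for some $c>0$. Then, with probability tending to one,*
$$Q:=\frac1{n^2}\sum_{i,t=1}^n\omega_i\omega_t\chi(u_i,v_t)\ge\frac{n^{-1/2}}{\log^2n},\qquad Q':=\Big|\frac1n\sum_{t=1}^n\omega_t\sigma_t\Big|\ge\frac{n^{-1/2}}{\log n}.$$

*Proof of Lemma 3.7.* We may take $n$ large. The assertion for $j>n$ follows from the construction.

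The past and the future are conditionally independent given $\mathbf u:=(u_i)_{i\le0}$. To bound $\alpha_1$, it therefore suffices to bound $|\mathbb E\phi(\mathbf u)1_E|$, where $\mathbb E\phi=0$, $|\phi|\le1$ and $E\in\sigma(W_t,t\ge1)$.

For $t\in[n]$, split $w_t=w_t^-+w_t^+$ into the terms with $i\le0$ and those with $i\ge1$. By Hoeffding's inequality,
$$\mathbb P\big(\max_{t,\pm}\|w_t^\pm\|_\infty>1/2\big)\le4n|\mathbb S|e^{-(\log n)^2/8}=o(n^{-a}).\tag{3.6}$$
Draw conditionally independent $v_t^\pm$ with densities $1+\operatorname{cl}(2w_t^\pm)$, and replace $v_t$ by one of the two, chosen by a fair coin. Outside the event in (3.6), this does not change the conditional law of the future given all the $u_i$.

The modified future is a function of $v^-:=(v_1^-,\ldots,v_n^-)$ and of variables independent of $(\mathbf u,v^-)$. It remains to bound
$$\mathbb E\phi(\mathbf u)\psi(v^-)=\mathbb E\,\phi(\mathbf u)\int\psi\,(\ell_{\mathbf u}-1)\,d\mu^n,\qquad0\le\psi\le1,\tag{3.7}$$
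where $\ell_{\mathbf u}$ is the conditional density of $v^-$.

Let $G$ be the event that all $\|w_t^-\|_\infty\le1/2$ and that $A_{1-n},\ldots,A_0$ are distinct. Its complement has probability $O(n^{-a})$. Let primes denote an independent copy of $\mathbf u$. By the Cauchy–Schwarz inequality in $L_2(\mu^n)$, the square of the contribution of $G$ to (3.7) is at most
$$\mathbb E\,1_G1_{G'}\Big|\prod_{t=1}^n(1+c_t)-1\Big|,\qquad c_t:=4\int w_t^-(w_t^-)'\,d\mu.\tag{3.8}$$

Let $Z$ count the pairs $i,i'\in\{1-n,\ldots,0\}$ with $A_i=A'_{i'}$. By (3.5), $|c_t|\le4\theta^2Z$. The absolute value in (3.8) is thus at most $e^{4n\theta^2Z}-1\le2^Z-1$. Given $\mathbf u\in G$, the variable $Z$ is binomial with parameters $n$ and $n2^{-d}$. Hence (3.8) is at most
$$(1+n2^{-d})^n-1\le2n^{-2a},$$
which proves the bound on $\alpha_1$.

With probability tending to one, no truncation occurs in $w_1,\ldots,w_n$, the vectors $A_{1-n},\ldots,A_n$ are distinct, and $\sum_t\omega_t\ge cn$. Condition on such $u_i$ and $\omega_i$, and put $Y(v):=\sum_{i=1}^n\omega_i\chi(u_i,v)$. By (3.5), the conditional moments satisfy
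$$\mathbb EY(v_t)=\theta\sum_{1\le i<t}\omega_i,\qquad\mathbb EY(v_t)^2\le2\int Y^2d\mu\le2n.$$
So $n^2Q=\sum_t\omega_tY(v_t)$ has conditional mean $\gtrsim n^{3/2}/\log n$ and conditional variance at most $2n^2$. Chebyshev's inequality gives the bound on $Q$.

The bound on $Q'$ follows from the Berry–Esseen inequality given the weights, since $\sum_t\omega_t^2\ge c^2n$ with probability tending to one. ∎

*Proof of Theorem 2.1.* Take independent sequences $W^{(l)}$ as above, with parameters $n_l$ and $d_l$. Put $b_l:=\sum_{i\le l}(2d_i+2)$. Choose the $n_l$ to increase so quickly that
$$n_{l+1}\ge2n_l,\qquad2^{b_{l-1}}\le\log n_l,\qquad2^{-sb_{l+1}}\le n_l^{-k}.$$
Then $2^{b_l}\le16n_l^{4a+4}\log n_l$.

Write $W_t^{(l)}$ as $2d_l+2$ binary digits. Let $X_t$ be the number whose binary expansion consists of the digits of $W_t^{(1)},W_t^{(2)},\ldots$ in succession. The sequence $(X_t)$ is strictly stationary with uniform marginal on $[0,1]$. By Lemma 3.7 and subadditivity,
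$$\alpha_j\lesssim\sum_{l:\,n_l\ge j}n_l^{-a}\lesssim j^{-a}.$$
In particular, since $a>1$,
$$\mathbb E(\Delta_n\phi)^2\lesssim\|\phi\|_\infty^2/n\quad\text{for every bounded }\phi.\tag{3.9}$$

*The kernel.* Fix a nonzero smooth function $\psi$ with values in $[0,1]$ and compact support in $(0,1)$. Put $\omega^l(x):=\psi(2^{b_l}x\bmod1)$ on $[0,1]$ and $\omega^l:=0$ elsewhere. Let $u^l(x)$, $v^l(x)$ and $\sigma^l(x)$ be read from the $l$th group of digits of $x$. Define
$$g_l(x,y):=\omega^l(x)\omega^l(y)\chi(u^l(x),v^l(y)).$$
Let $f_l$ be the average over all permutations of the arguments of
$$\big(\omega^l(x_k)\sigma^l(x_k)\big)^{\iota_k}\prod_{j=1}^{\lfloor k/2\rfloor}g_l(x_{2j-1},x_{2j}),$$
where the first factor is absent for even $k$.

This product is odd in one sign digit of each argument, so $f_l$ is canonical. It is smooth and bounded by one, and its derivatives of order $\rho$ are $\lesssim2^{\rho b_l}$. With $\mathcal L$ as in (2.3), put
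$$f:=\sum_l2^{-sb_l}\mathcal Lf_l.$$
For $\rho=\lfloor s\rfloor+1$,
$$\|\triangle_u^\rho f\|_\infty\lesssim\sum_l2^{-sb_l}\min(1,2^{b_l}|u|)^\rho\lesssim|u|^s.$$
As $f$ has compact support, it belongs to every $B_p^{s,\infty}$. Its projections of order $j\neq k$ vanish on the unit cube, and
$$D_{n,k}(f)=\sum_i2^{-sb_i}\mathcal U_n^{(k)}(f_i).\tag{3.10}$$
From now on let $n=n_l$.

*The term $i=l$.* The weights $\omega^l(X_t)$ depend only on the sequences $W^{(i)}$ with $i>l$. By (3.9), their average tends to $\int\psi>0$ in probability. Lemma 3.7 therefore shows that, with probability tending to one,
$$|\Delta_n^kf_l|=|\mathbf P_n^kf_l|=Q^{\lfloor k/2\rfloor}(Q')^{\iota_k}\ge n^{-\gamma_k}(\log n)^{-k}.$$

It remains to remove the diagonals. The Lipschitz constant of $f_l$ is polynomial in $n$, so $f_l$ is within $n^{-k}$ of a step kernel on polynomially many cells. Lemma 3.6 gives $\|f_l\|_{n,j}=O_{\mathbb P}(n^{-\gamma_j+1/4})$. For $j\le k-2$ we have $(k-j)/2+\gamma_j\ge\gamma_k+1/2$. The error in Lemma 3.1 is thus $O_{\mathbb P}(n^{-\gamma_k-1/4})$. Consequently, with probability tending to one,
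$$2^{-sb_l}|\mathcal U_n^{(k)}(f_l)|\gtrsim n^{-\gamma_k-(4a+4)s}(\log n)^{-k-s}.\tag{3.11}$$

*The other terms.* The terms with $i>l$ in (3.10) sum to $O(n^{-k})$.

For $i<l$, the kernel $f_i$ is a linear combination of tensor products of the functions $\omega^i1_B$, with coefficients bounded by one. Here $B$ runs through the dyadic intervals of length $2^{-b_i}$ in $[0,1]$. Hence $\|f_i\|_{n,j}\le\Sigma^j$, where
$$\Sigma:=\sum_{i<l}\sum_B|\Delta_n(\omega^i1_B)|.$$
By (3.9), $\mathbb E\Sigma\lesssim2^{b_{l-1}}n^{-1/2}\le n^{-1/2}\log n$. By Lemma 3.1, the terms with $i<l$ sum to $O_{\mathbb P}(n^{-k/2}\log^kn)$.

Our restriction on $s$ says precisely that $\gamma_k+(4a+4)s<k/2$. The term in (3.11) therefore dominates (3.10), and the theorem follows. ∎
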